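\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Cost of Learning Long Memory:\\ Training Complexity of Recurrent Forecasters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear recurrence with $O(\log^2(1/\tau))$ states can forecast a long-memory process to excess risk $\tau$.
Training has to find such a recurrence by minimizing a nonconvex loss, and long memory is widely expected to make this slow.
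We count the steps for Fisher scoring, that is, natural gradient descent with unit step, on the population loss.
The data may be any process with completely monotone autocovariance, a class that contains fractional noise and algebraic predictive memory.
Started without memory, scoring never increases the risk.
After $k$ steps with $r$ states, its risk is at most the optimal $r$-state risk raised to the power $k/(2k+4r)$, up to a logarithmic factor.
This holds although suboptimal critical points exist, and the limiting exponent $1/2$ is sharp.
In particular, $O(\log^2(1/\tau))$ states and equally many gradient evaluations suffice for every process in the class.
For fractional noise we prove a matching lower bound.
The learned timescales spread at most diffusively on a logarithmic scale, so at this width scoring takes $\Theta(\log^2(1/\tau))$ steps.
We also show that the fractional forecast risk has a single critical point at every width, and that scoring approximates this exact optimum in polynomially many steps.
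\end{abstract}

\section{Introduction}

Recurrent models are believed to pay twice for long memory, first in the size of the state and then in the time needed to train it.
For forecasting, Song~\cite{song} determined the first price.
On algebraic and fractional memory, the best linear recurrence with $r$ states has excess risk $e^{-\Theta(\sqrt r)}$.
That paper also quantifies the context length and the stability margin that a given accuracy requires.

These laws describe the best predictor in a class, and they leave open whether training can find it.
A good predictor has timescales ranging from one step to a power of $1/\tau$.
The loss is nonconvex in those timescales, the inputs are strongly correlated, and the target lies outside the model at every width.
We therefore treat training steps as a fourth resource.
\begin{center}
\emph{How many steps of natural-gradient training turn a recurrence with no memory\\ into an accurate forecaster of a long-memory process?}
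\end{center}
The answer has the same square-log order as the state dimension.

\paragraph{Our results.}
We prove three theorems.
The task is one-step prediction of a stationary process from its own past by a stable linear recurrence with $r$ states.
Complex eigenvalues and Jordan blocks are allowed.
If $\cE$ is the excess mean squared error and $\sigma^2$ the innovation variance, we measure accuracy by
\[
 \cL=\log(1+\cE/\sigma^2).
\]
Let $\cL_r^\star$ be the optimal value with $r$ states, and let $\cL_{r,k}$ be the value after $k$ steps of Fisher scoring from the memoryless model.

For every process with completely monotone autocovariance, we show that
\[
 \cL_{r,k}\lesssim(\cL_r^\star)^{k/(2k+4r)}
\]
up to a logarithmic factor (Thm.~\ref{thm:upper}).
No power law, smoothness, or decay rate is assumed, and the loss may have several critical points.
It follows that $r=k=O(\log^2(1/\tau))$ reaches accuracy $\tau$ throughout the class (Corollary~\ref{cor:upper}).
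For fractional noise, we prove that $\cL_{r,k}\gtrsim\exp\{-C\sqrt k\log(2+r/k)\}$, so this number of steps is also necessary (Thm.~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
Finally, for fractional noise, scoring converges to the global optimum from every stable initialization, at a rate polynomial in $r$ (Thm.~\ref{thm:exact}).

\subsection{Related works}

\paragraph{The curse of memory in optimization.}
Li, Han, E, and Li~\cite{li} show that gradient flow for a linear recurrence driven by white noise slows down exponentially when the target kernel has a distant bump.
Zucchet and Orvieto~\cite{zucchet} trace related difficulties to the sensitivity of slow modes.
Hardt, Ma, and Recht~\cite{hardt} prove that gradient descent identifies a finite-order system under a condition on its poles.
Spectral filtering~\cite{hazan} avoids nonconvexity by fixing the temporal features.
We train the eigenvalues themselves on a target of infinite order.
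We know of no published bound on the number of training steps in that setting that is polylogarithmic in $1/\tau$.

\paragraph{Prediction-error fitting of ARMA models.}
When the data are ARMA and the model order is sufficient, every critical point of the prediction error is optimal~\cite{astrom}.
Under misspecification even the ARMA$(1,1)$ likelihood can have several local maxima~\cite{tanaka}.
Long memory is misspecified at every order.

\paragraph{Rational approximation and model reduction.}
With white input, the analogous problem is $H^2$ model reduction.
Its standard method is the iterative rational Krylov algorithm~\cite{gugercin}, which converges locally for symmetric systems~\cite{flagg} and is a Riemannian gradient method with fixed step~\cite{mlinaric}.
The step studied here is the counterpart of that idea for the Fisher metric and correlated input.
For Cauchy transforms of regular measures supported strictly inside the disc, $H^2$ critical points are unique in large degree~\cite{bsw,by}.
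Long memory puts the support up against the circle, and forecasting changes the norm.
Our error formula is the classical one for multipoint Pad\'e approximation of Markov functions~\cite{gonchar}.
The contraction argument of App.~\ref{app:exact} resembles the analysis of Lloyd's algorithm for log-concave densities~\cite{kieffer}.

\section{Training as a Resource Problem}

\subsection{Targets and forecast risk}
Let $(X_t)$ be centered and stationary with completely monotone autocovariance,
\begin{equation}
 \gamma(h)=\int_{[0,1)}\lambda^{|h|}\dd\mu(\lambda),
 \qquad
 f(z)=\int\frac{1-\lambda^2}{|1-\lambda z|^2}\dd\mu(\lambda)\quad(|z|=1).
 \label{eq:cm}
\end{equation}
Here $\mu$ is a finite positive measure, and $f$ is the spectral density with respect to normalized arc length $m$.
These are the mixtures of AR$(1)$ covariances that arise in Granger's aggregation model~\cite{granger}.
They include fractional noise and the positive algebraic and Laplace-mixture models of~\cite{song}, as App.~\ref{app:class} verifies.
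We assume that the support of $\mu$ has more than $r$ points in $(0,1)$, since otherwise $r$ states predict optimally.
Put
\[
 c_0=f(-1)=\min f>0,\qquad \kappa=\gamma(0)/c_0\ge1,\qquad \sigma^2=\exp\int\log f\dd m .
\]

A recurrence with stable transition $A\in\R^{r\times r}$ predicts $X_{t+1}$ by $\sum_{j\ge1}b_jX_{t+1-j}$, where $b_j=u^\top A^{j-1}v$.
Unlike~\cite{song}, we do not truncate the kernel.
Then $1-\sum_jb_jz^j=P(z)/Q(z)$ with $Q=\det(I-zA)$ and $P=\det(I-zA-zvu^\top)$.
Call a polynomial \emph{stable} if it has no zero in the closed unit disc.
The pairs that occur form the set $\Theta_r$ of real polynomials of degree at most $r$ with $P(0)=Q(0)=1$ and $Q$ stable.
Define
\[
 J(P,Q)=\int|P/Q|^2f\dd m,\qquad \cE=J-\sigma^2,\qquad \cL=\log(J/\sigma^2),\qquad \cL_r^\star=\inf_{\Theta_r}\cL .
\]
For Gaussian data, $\cE$ is the excess over the Bayes risk.
If $P$ is also stable and $g=V|Q/P|^2$ with $V>0$, then $\log V=\int\log g\dd m$, and hence
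\begin{equation}
 \cL(P,Q)=\log\int\frac fg\dd m+\int\log\frac gf\dd m .
 \label{eq:L}
\end{equation}

\subsection{The scoring step}
Up to constants, the Gaussian negative log-likelihood of the model spectrum $g$ is $\int(\log g+f/g)\dd m$ per observation, and the Fisher metric is $\int(\dot g/g)^2\dd m$.
Let
\[
 \cM_Q=\{T/|Q|^4:\ T\text{ a real cosine polynomial of degree at most }2r\}.
\]
This space contains $|P/Q|^2$ and its $2r$ partial derivatives.
When $P$ and $Q$ are stable, coprime, and of degree $r$, these $2r+1$ functions are independent, so $\cM_Q$ is the tangent space of $1/g$.
The natural-gradient direction $\dot g$~\cite{amari} is then characterized by $\int\phi\dot g\dd m=\int\phi(f-g)\dd m$ for $\phi\in\cM_Q$.
The integrals of a spectrum against $\cM_Q$ are local coordinates on the model, and we take a unit step in those coordinates:
\begin{equation}
 \int\phi\,g^+\dd m=\int\phi f\dd m\quad\text{for all }\phi\in\cM_Q,
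 \qquad g^+=V^+|Q^+/P^+|^2 .
 \label{eq:step}
\end{equation}
We call \eqref{eq:step} the \emph{scoring step}.
It makes sense for every stable $Q$.

The \emph{memoryless start} is $Q=1$, and the first step from it uses $\gamma(0),\dots,\gamma(2r)$.
In each later step, the right side of \eqref{eq:step} is determined by one evaluation of $J$ and its gradient.
Solving for $g^+$ takes one Gauss--Radau rule and one spectral factorization.

\begin{proposition}[Structure of the scoring step]
\label{prop:step}
For every $(P,Q)\in\Theta_r$, equation \eqref{eq:step} has exactly one solution with $(P^+,Q^+)\in\Theta_r$ and $P^+$ stable.
\begin{enumerate}
\item[(i)] The polynomials $P^+$ and $Q^+$ have degree $r$. Their reciprocal zeros lie in $(0,1)$ and interlace strictly.
\item[(ii)] The risk does not increase: $J(P^+,Q^+)\le V^+\le J(P,Q)$.
\item[(iii)] If the current eigenvalues are real, raising any one of them raises every eigenvalue of the next iterate.
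\item[(iv)] The function $J$ attains its infimum on $\Theta_r$, and every critical point of $J$ is a fixed point of the step.
\end{enumerate}
\end{proposition}

App.~\ref{app:step} gives the proof.
The \emph{training complexity} $k^\star(\tau;r)$ is the least $k\ge1$ with $\cL_{r,k}\le\tau$.
Table~\ref{tab:laws} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Target & Goal & States & Steps\\
\midrule
Completely monotone & risk about $(\cL_r^\star)^{1/2-\eps}$ & $r$ & $O(r/\eps)$\\
Completely monotone & risk $\tau$ & $O(\log^2(\kappa/\tau))$ & $O(\log^2(\kappa/\tau))$\\
Fractional noise & risk $\tau$ & $\Theta(\log^2(1/\tau))$ & $\Theta(\log^2(1/\tau))$\\
Fractional noise & risk $\cL_r^\star+\eps$ & $r$ & $\mathrm{poly}(r)\log(2/\eps)$\\
\bottomrule
\end{tabular}
\caption{Training laws for Fisher scoring from the memoryless start.}
\label{tab:laws}
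\end{table}

\section{Training Complexity of Completely Monotone Memory}

The first theorem compares the trained predictor with the global optimum for the same process and the same number of states.

\begin{theorem}[Training guarantee for every completely monotone process]
\label{thm:upper}
Assume \eqref{eq:cm} and $32\cL_r^\star<1$.
For every $k\ge1$,
\begin{equation}
 \cL_{r,k}\le2\zeta\log\frac{e\kappa}\zeta,
 \qquad
 \zeta=(32\cL_r^\star)^{k/(2k+4r)} .
 \label{eq:upper}
\end{equation}
The limiting exponent $1/2$ cannot be increased.
There are processes with bounded $\kappa$ and arbitrarily small $\cL_1^\star$ for which $\cL_{1,k}\ge c\sqrt{\cL_1^\star}$ for all $k$, with an absolute constant $c>0$.
\end{theorem}

Thus $r$ steps secure about one sixth of the digits of accuracy available to $r$ states, and further steps bring this fraction toward one half.

The proof uses the global optimum as a barrier.
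By Prop.~\ref{prop:step}, the eigenvalues rise from zero and never pass those of the optimum.
This keeps the spectral error at the highest frequency below that of the optimum at every step.
The error at lower frequencies is controlled by this error together with the size of the current step.
The total movement is bounded, so one of the first $k$ steps is small, and descent preserves the accuracy reached there.

\begin{corollary}[Square-log training suffices]
\label{cor:upper}
There are absolute constants $c,C>0$ such that every process \eqref{eq:cm} satisfies $\cL_r^\star\le C\sqrt\kappa\,e^{-c\sqrt r}$.
If $0<\tau\le1/2$ and $r\ge C\log^2(\kappa/\tau)$, then $k^\star(\tau;r)\le r$.
\end{corollary}

The algorithm is told neither the memory exponent nor the range of relevant timescales.
Both statements are proved in App.~\ref{app:upper}.

\section{Sharp Training Laws for Fractional Memory}

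In this section $X$ is fractional noise, so that $f(z)=\sigma^2|1-z|^{-2d}$ with fixed $0<d<1/2$.

\subsection{A diffusion barrier}
Accuracy $\tau$ requires of order $\log^2(1/\tau)$ modes whose timescales exceed a fixed power of $1/\tau$.
Training must carry these modes there from timescale one.

\begin{theorem}[Lower bound on training]
\label{thm:lower}
There are $c_d>0$ and an absolute constant $C$ such that, for all $r,k\ge1$,
\[
 \cL_{r,k}\ge c_d\exp\{-C\sqrt k\,\log(2+r/k)\}.
\]
\end{theorem}

\begin{corollary}[Sharp training complexity]
\label{cor:sharp}
There is a constant $A_0$ such that, for every fixed $A_1\ge A_0$ and uniformly over $A_0\log^2(1/\tau)\le r\le A_1\log^2(1/\tau)$,
\[
 k^\star(\tau;r)=\Theta\!\left(\log^2\frac1\tau\right)\qquad(\tau\to0).
\]
\end{corollary}

Apart from two modes per step, the logarithms of the timescales advance no faster than a softly reflected symmetric random walk.
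Covering a distance of order $\log(1/\tau)$ therefore takes the square of that many steps.
App.~\ref{app:lower} makes this comparison precise.

\subsection{Convergence to the exact optimum}
For fractional noise, the square-root loss in Thm.~\ref{thm:upper} disappears with further training.

\begin{theorem}[The optimal fractional forecaster in polynomially many steps]
\label{thm:exact}
For every $r\ge1$, the risk $J$ has exactly one critical point in $\Theta_r$, and scoring converges to it from every point of $\Theta_r$.
Let $\delta,\eps\in(0,1]$.
If the initial eigenvalues lie in $[-1+\delta,1-\delta]$, then $\cL\le\cL_r^\star+\eps$ after
\[
 C_d\,r^{21}\log\frac2{\delta\eps}
\]
steps.
\end{theorem}

By Prop.~\ref{prop:step}, one step makes any initial eigenvalues real.
The exponent $21$ has not been optimized.
In logarithmic coordinates, the Jacobian of the step is the transition matrix of a killed Markov chain on the modes, and this gives uniqueness.
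A conservation law that comes from scale invariance prevents the chain from being trapped among the slow modes, and this gives the rate.
The details are in App.~\ref{app:exact}.

\section{Discussion and Limitations}
All results concern a scalar process, the population loss, and exact arithmetic.
Sample autocovariances need not be completely monotone, so stochastic training needs a separate analysis.
The step \eqref{eq:step} follows the natural gradient in specific coordinates, and we make no claim about Euclidean gradient descent.
Thm.~\ref{thm:lower} concerns this algorithm and this initialization, and it is not a lower bound for all methods.
For example, one can place the eigenvalues on a geometric grid in advance and fit only the readout.
Oscillating covariances and the delayed targets of~\cite{li} lie outside our class.
Within the class, slow decay of memory by itself costs only a square-logarithmic number of steps.

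\begin{thebibliography}{99}\small
\bibitem{amari} S. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10, 1998.
\bibitem{astrom} K. J. \AA str\"om and T. S\"oderstr\"om. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Trans. Automat. Control}, 19, 1974.
\bibitem{bsw} L. Baratchart, H. Stahl, and F. Wielonsky. Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle. \emph{Constr. Approx.}, 17, 2001.
\bibitem{by} L. Baratchart and M. Yattselev. Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in $L^2$ of the circle. arXiv:0909.0461.
\bibitem{chihara} T. S. Chihara. \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, 1978.
\bibitem{flagg} G. Flagg, C. Beattie, and S. Gugercin. Convergence of the iterative rational Krylov algorithm. arXiv:1107.5363.
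\bibitem{gonchar} A. A. Gonchar and G. L\'opez Lagomasino. On Markov's theorem for multipoint Pad\'e approximants. \emph{Math. USSR-Sb.}, 34, 1978.
\bibitem{granger} C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics}, 14, 1980.
\bibitem{gugercin} S. Gugercin, A. C. Antoulas, and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{hardt} M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. \emph{JMLR}, 19, 2018.
\bibitem{hazan} E. Hazan, K. Singh, and C. Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017.
\bibitem{hosking} J. R. M. Hosking. Fractional differencing. \emph{Biometrika}, 68, 1981.
\bibitem{kieffer} J. C. Kieffer. Exponential rate of convergence for Lloyd's method I. \emph{IEEE Trans. Inform. Theory}, 28, 1982.
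\bibitem{li} Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. \emph{ICLR}, 2021.
\bibitem{liupego} J.-G. Liu and R. L. Pego. On generating functions of Hausdorff moment sequences. \emph{Trans. Amer. Math. Soc.}, 368, 2016.
\bibitem{mlinaric} P. Mlinari\'c, C. Beattie, Z. Drma\v c, and S. Gugercin. IRKA is a Riemannian gradient descent method. arXiv:2311.02031.
\bibitem{song} Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\bibitem{szego} G. Szeg\H o. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem{tanaka} M. Tanaka. On some properties of ARMA(1,1) model fitting to AR(2) processes. Senshu University institutional repository.
\bibitem{zucchet} N. Zucchet and A. Orvieto. Recurrent neural networks: Vanishing and exploding gradients are not the end of the story. \emph{NeurIPS}, 2024.
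\end{thebibliography}

\appendix

\section{Scoring-Step Preliminaries}
\label{app:step}

\subsection{Algebraic and fractional models belong to the class}
\label{app:class}
A sequence consists of the moments of a positive measure on $[0,1]$ exactly when its generating function is a Pick function that is analytic and nonnegative on $(-\infty,1)$~\cite[Thm.~1]{liupego}.
Suppose the autoregressive coefficients are $a_j=\int_0^1\lambda^{j-1}\dd\pi_0$ with $\pi_0\ge0$ and $\sum_ja_j<1$.
This covers the stable models with $a_j=cj^{-\alpha}$, $c>0$, and their Laplace-mixture extensions.
The function $a(z)=\int z(1-\lambda z)^{-1}\dd\pi_0$ is Pick and less than one on $(-\infty,1)$.
Hence $\psi=1/(1-a)$ has coefficients $\psi_j=\int\lambda^j\dd\pi_1$ with $\pi_1\ge0$.
They are summable, and
\[
 \gamma(h)=\sigma^2\sum_j\psi_j\psi_{j+h}=\sigma^2\int\lambda^h\psi(\lambda)\dd\pi_1(\lambda).
\]

For fractional noise, $\gamma(h)$ is proportional to $\Gamma(h+d)/\Gamma(h+1-d)$~\cite{hosking}.
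The Beta integral gives \eqref{eq:cm} with $\dd\mu$ proportional to $\lambda^{d-1}(1-\lambda)^{-2d}\dd\lambda$.

\subsection{Rate coordinates}
The map $s=(1-z)/(1+z)$ takes the disc to the right half-plane and $e^{-i\omega}$ to $i\eta$, where $\eta=\tan(\omega/2)$.
For even integrands, $\dd m=\frac2\pi(1+\eta^2)^{-1}\dd\eta$ on $(0,\infty)$.
The \emph{rate} of an eigenvalue $\lambda$ is $t=(1-\lambda)/(1+\lambda)$, so small rates mean long timescales.
From now on $\mu$ is a measure in $t\in(0,1]$, and spectra are functions of $\eta$.

By the Poisson formula, every rational $\phi$ that is bounded on $\Re s\ge0$ satisfies
\begin{equation}
 \int\phi f\dd m=\int\phi\dd\mu .
 \label{eq:poisson}
\end{equation}
With $\dd\varrho=(1-t^2)\dd\mu$, put
\begin{equation}
 F(s)=\int\frac{1+ts}{s+t}\dd\mu=c_0+\int\frac{\dd\varrho}{s+t},
 \qquad\text{so that}\quad
 f(\eta)=\Re F(i\eta)=c_0+\int\frac{t\dd\varrho}{t^2+\eta^2}.
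 \label{eq:F}
\end{equation}
In the disc variable, $F=\gamma(0)+2\sum_{h\ge1}\gamma(h)z^h$.
By \eqref{eq:poisson},
\begin{equation}
 F(a)=\int\Bigl\{a+\frac{a(1-a^2)}{a^2+\eta^2}\Bigr\}f\dd m\qquad(a>0).
 \label{eq:Fa}
\end{equation}

Write $Q=\prod_{j=1}^r(1-q_jz)$, and let $x_j$ be the rate of $q_j$.
For any vector $x$, put $D_x(s)=\prod_j(s+x_j)$.
Then
\[
 \cM_Q=\{n(\eta^2)/|D_x(i\eta)|^4:\deg n\le2r\}.
\]
Taking real parts on the imaginary axis maps $\cR_x=\{n(s)/D_x(s)^2:n\text{ real},\ \deg n\le2r\}$ injectively into $\cM_Q$.
The dimensions agree, so the map is onto.

\subsection{The step as a quadrature rule}
Apply Gauss--Radau quadrature with the fixed node $t=1$ to $\dd\mu/D_x^2$.
This gives a measure $\mu^+$ with positive masses at $1$ and at points $0<p_1<\dots<p_r<1$, which agrees with $\mu$ on $\cR_x$.
The $p_i$ are the zeros of the $r$th orthogonal polynomial of $(1-t)\dd\mu/D_x^2$.
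Let $G$ and $g$ be the functions \eqref{eq:F} formed from $\mu^+$.
By \eqref{eq:poisson}, $g$ satisfies the moment equations in \eqref{eq:step}.
In particular $\int g\dd m=\gamma(0)$.

We have $G(s)=G_\infty+\sum_iw_i/(s+p_i)$ with $G_\infty,w_i>0$.
Its even part
\[
 \hat g(s)=G_\infty+\sum_i\frac{w_ip_i}{p_i^2-s^2}
\]
satisfies $\hat g(i\eta)=g(\eta)$ and has positive derivative between its poles on $s>0$.
Also $\hat g(1)=\mu^+(\{1\})>0$.
Its positive zeros $y_i$ therefore satisfy
\begin{equation}
 0<p_1<y_1<p_2<\dots<p_r<y_r<1,
 \qquad
 g(\eta)=G_\infty\frac{|D_y(i\eta)|^2}{|D_p(i\eta)|^2}.
 \label{eq:interlace}
\end{equation}
Thus $g=g^+$ solves \eqref{eq:step}, where $P^+$ has rates $p$ and $Q^+$ has rates $y$.
We write $y=\cT(x)$.
Note that $G_\infty=\inf g\le\gamma(0)$.

Define
\[
 K(s)=(1-s)\frac{D_x(-s)^2}{D_p(s)^2},\qquad
 \dd\nu=(1-t)\frac{D_p(-t)^2}{D_x(t)^2}\dd\mu,\qquad
 M(s)=\int\frac{\dd\nu}{s+t},
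\]
and let $|\nu|$ be the total mass of $\nu$.
On $s>0$, the function $M$ decreases and $sM(s)$ increases.

\begin{lemma}[Error formula]
\label{lem:error}
We have $F-G=KM$, $G_\infty=c_0+|\nu|$, and $\int(t-p_i)^{-1}\dd\nu=0$ for each $i$.
For positive rates, $|\nu|$ is nonincreasing in each $x_j$.
\end{lemma}

\begin{proof}
For fixed $s>0$ different from the $x_j$, consider
\[
 t\longmapsto\frac1{s+t}\Bigl\{1+ts-K(s)(1-t)\frac{D_p(-t)^2}{D_x(t)^2}\Bigr\}.
\]
The braces vanish at $t=-s$, so this function belongs to $\cR_x$.
Its $\mu$-integral is $F(s)-K(s)M(s)$, and its $\mu^+$-integral is $G(s)$.
Analytic continuation gives the first identity, and $s\to\infty$ gives the second.
The third is the orthogonality of $D_p(-t)$ to polynomials of lower degree.
By the same orthogonality, $|\nu|$ is the minimum of $\int(1-t)n^2D_x^{-2}\dd\mu$ over monic $n$ of degree $r$, which proves the last claim.
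\end{proof}

For $x\in(0,\infty)^r$, the nodes and weights depend smoothly on $x$.
Put $\beta_j=x_jM(x_j)$ and
\[
 \Lambda_i[\phi]=\frac{(K\phi)(y_i)+(K\phi)(-y_i)}{2y_i\hat g'(y_i)} .
\]

\begin{lemma}[Jacobian of the step]
\label{lem:jac}
With $\partial_j=\partial/\partial x_j$,
\begin{equation}
 \partial_jG=\frac{2M(x_j)K(s)}{s-x_j},
 \qquad
 H_{ij}(x):=\frac{\partial\log y_i}{\partial\log x_j}=\Lambda_i\Bigl[\frac{2\beta_j}{x_j-s}\Bigr]>0 .
 \label{eq:jac}
\end{equation}
Moreover, there is $\ell_i>0$ such that, for every $a\in\{x_1,\dots,x_r,1,-1\}$,
\begin{equation}
 \Lambda_i\Bigl[\frac1{a-s}\Bigr]=\ell_i\,\frac{1+\vartheta_{ia}}{a+y_i},
 \qquad
 |\vartheta_{ia}|\le\frac{|x_i-y_i|}{x_i+y_i}<1 .
 \label{eq:sign}
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $F-G=KM$ gives
\begin{equation}
 \frac{\partial_jG}K=\frac{2M(s)}{s-x_j}+2M\,\partial_j\log D_p-\partial_jM .
 \label{eq:dM}
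\end{equation}
The left side is a polynomial of degree at most $2r$ divided by $(1-s)D_x(-s)^2$.
It thus vanishes at infinity and has all its poles in $\Re s>0$.
There the right side has only a simple pole at $x_j$, with residue $2M(x_j)$.
This proves the formula for $\partial_jG$.
Differentiating $\hat g(y_i)=0$ gives the formula for $H_{ij}$.

The identity in \eqref{eq:sign} holds with $\ell_i=K(-y_i)/(2y_i\hat g'(y_i))$ and
\[
 \vartheta_{ia}=\frac{a+y_i}{a-y_i}\cdot\frac{1-y_i}{1+y_i}\prod_{j}\Bigl(\frac{x_j-y_i}{x_j+y_i}\Bigr)^2\Bigl(\frac{p_j-y_i}{p_j+y_i}\Bigr)^2 .
\]
If $a=-1$, the first fraction has modulus below one.
Otherwise it cancels one of the other factors.
In either case a copy of $(x_i-y_i)/(x_i+y_i)$ remains.
This proves the bound, and with it $H_{ij}>0$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:step}}
We use one external result.

\begin{fact}[{\AA str\"om and S\"oderstr\"om~\cite{astrom}}]
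\label{fact:as}
Suppose the data spectrum is $V'|Q'/P'|^2$, where $(P',Q')\in\Theta_r$ are stable and coprime.
Then every critical point $(P,Q)\in\Theta_r$ of the prediction error with $P$ stable satisfies $P/Q=P'/Q'$.
\end{fact}

\begin{proof}[Proof of Prop.~\ref{prop:step}]
Existence and (i) are \eqref{eq:interlace}, and (iii) is Lem.~\ref{lem:jac}.
For uniqueness, the Herglotz transform of any solution is a ratio of polynomials of degree at most $r$.
Equation \eqref{eq:step} prescribes it at the $2r+1$ zeros of $z^{2r+1}Q(1/z)^2$, counted with multiplicity, so two such transforms coincide.

For (ii), partial fractions give
\[
 \frac1g=\frac1{G_\infty}-\sum_i\frac{c_i}{y_i^2+\eta^2},\qquad c_i=\frac{2y_i}{\hat g'(y_i)}>0 .
\]
Using $\int(f-g)\dd m=0$, equation \eqref{eq:Fa} for $F$ and $G$, and Lem.~\ref{lem:error}, we obtain
\begin{equation}
 \int\frac fg\dd m=1-\sum_i\frac{c_iK(y_i)M(y_i)}{y_i(1-y_i^2)}\le1 .
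 \label{eq:descent}
\end{equation}
This says that $J(P^+,Q^+)\le V^+$.
Since $|P/Q|^2\in\cM_Q$, we also have $J(P,Q)=\int|P/Q|^2g\dd m$.
This is at least $V^+$, the innovation variance of $g$.

For (iv), take a minimizing sequence.
The coefficients of $Q$ are bounded, and so are those of $P$, because $\|P\|_2\le2^r\sqrt{J/c_0}$.
By Fatou's lemma, a subsequential limit attains the infimum.
Its denominator has no zero in the open disc, and its zeros on the circle cancel because $f\ge c_0$.
After cancellation the limit lies in $\Theta_r$.

At any critical point, $P$ is the prediction-error polynomial of the weight $f/|Q|^2$, so it is stable.
The partial derivatives of $|P/Q|^2$ lie in $\cM_Q$, so the point is also critical for the data spectrum $g$.
Fact~\ref{fact:as} gives $P/Q=P^+/Q^+$, and (i) then gives $(P,Q)=(P^+,Q^+)$.
\end{proof}

\subsection{A test function for the risk}
\begin{lemma}
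\label{lem:test}
The predictor produced by any scoring step satisfies
\[
 \int\frac{1-t}{1+t}\,\frac{D_p(-t)^2}{D_y(t)^2}\dd\mu\le G_\infty\sqrt{2\cL(P^+,Q^+)} .
\]
\end{lemma}

\begin{proof}
Call the integrand $\phi$.
It vanishes on the support of $\mu^+$, and $|\phi(i\eta)|=G_\infty/g(\eta)$.
Let $I=\int f/g\dd m$, which is at most one by \eqref{eq:descent}.
The probability density $h=f/(Ig)$ has $-\int\log h\dd m=\cL(P^+,Q^+)$ by \eqref{eq:L}.
By \eqref{eq:poisson},
\[
 \int\phi\dd\mu=\int\phi\,(f-Ig)\dd m\le G_\infty\int|h-1|\dd m .
\]
Pinsker's inequality completes the proof.
\end{proof}

\section{Training Complexity of Completely Monotone Memory}
\label{app:upper}

\subsection{Proof of Thm.~\ref{thm:upper}}
\begin{proof}[Proof of the bound \eqref{eq:upper}]
Let $x^0=(1,\dots,1)$ and $x^{j+1}=\cT(x^j)$, and let $x^\star$ be the rates of a global minimizer.
By Prop.~\ref{prop:step}, $\cT$ preserves the coordinatewise order and fixes $x^\star$.
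Since $x^\star\le x^0$ and $x^1\le x^0$, induction gives
\[
 x^\star\le x^{j+1}\le x^j\qquad(j\ge0).
\]

Put $\eps(x)=|\nu|/G_\infty=|\nu|/(c_0+|\nu|)$.
By Lem.~\ref{lem:error}, this is nonincreasing in $x$.
At $x^\star$ we have $y=x$, so the integral in Lem.~\ref{lem:test} equals $M(1)\ge|\nu|/2$.
Therefore
\begin{equation}
 \eps(x^j)\le\eps(x^\star)\le\sqrt{8\cL_r^\star}=\tfrac12\zeta^{1+2r/k}\qquad(j\ge0).
 \label{eq:barrier}
\end{equation}

Let $g$ be the spectrum produced from $x^j$, and put $W_j(\eta)=|D_{x^j}(i\eta)/D_{x^{j+1}}(i\eta)|^2$.
Lem.~\ref{lem:error}, equation \eqref{eq:interlace}, and $|M(i\eta)|\le|\nu|/\eta$ give
\begin{equation}
 \Bigl|\frac fg-1\Bigr|\le\frac{|KM|}g\le\frac{\eps(x^j)\,W_j(\eta)}{\sin(\omega/2)}\qquad(0<\omega<\pi).
 \label{eq:pointwise}
\end{equation}
Each $W_j$ is nonincreasing in $\eta$, because $x^{j+1}\le x^j$.

Define $\omega_0\in(0,\pi)$ by $\sin(\omega_0/2)=\zeta$, and put $\eta_0=\tan(\omega_0/2)$.
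The product of the $W_j$ telescopes:
\[
 \prod_{j<k}W_j(\eta_0)\le\Bigl(\frac{1+\eta_0^2}{\eta_0^2}\Bigr)^r=\zeta^{-2r}.
\]
Hence some $j<k$ has $W_j\le\zeta^{-2r/k}$ on $[\eta_0,\infty)$.
For this $j$ and $\omega\ge\omega_0$, \eqref{eq:barrier} and \eqref{eq:pointwise} give
\[
 \Bigl|\frac fg-1\Bigr|\le\frac\zeta{2\sin(\omega/2)}\le\frac12,
 \qquad\text{and so}\qquad
 \log\frac gf\le\frac{\pi\zeta}\omega .
\]
These frequencies contribute at most $\zeta\log(\pi/\omega_0)\le\zeta\log(e/\zeta)$ to $\int\log(g/f)\dd m$.

The remaining frequencies have measure $m_0=\omega_0/\pi\le\zeta$.
Since $f\ge c_0$ and $\int g\dd m=\gamma(0)$, Jensen's inequality bounds their contribution by $m_0\log(\kappa/m_0)\le\zeta\log(e\kappa/\zeta)$.
By descent, \eqref{eq:L}, and \eqref{eq:descent},
\[
 \cL_{r,k}\le\cL_{r,j+1}\le\int\log\frac gf\dd m\le2\zeta\log\frac{e\kappa}\zeta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of sharpness]
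Take $r=1$, a small $\eps>0$, and, in the eigenvalue variable,
\[
 \mu=\delta_0+\eps\,\delta_{1/2}+\tfrac{\eps}{32}\,\delta_{1-\eps}.
\]
Deleting the middle atom gives a one-state spectrum $g$ with $1\le f/g\le1+3\eps$.
Hence $\cL_1^\star=O(\eps^2)$ by \eqref{eq:L}.

Suppose the current eigenvalue $q$ lies in $[0,3/4]$.
The free quadrature node is the barycenter of $\lambda(1-q\lambda)^{-2}\dd\mu$.
This measure has mass at least $\eps/2$ at $1/2$ and at most $\eps/2$ at $1-\eps$.
The node therefore lies in $[1/2,3/4]$, and the next eigenvalue lies between zero and the node.
By induction this holds at every step.

Exactness for $\lambda(1-q\lambda)^{-2}$ shows that the free node has mass $O(\eps)$.
Thus every iterate has $g=1+O(\eps)$ uniformly.
On the other hand, $f\ge1+1/64$ for $|\omega|\le\eps$.
With $h$ as in Lem.~\ref{lem:test}, we get $\cL_{1,k}=\int(h-1-\log h)\dd m\ge c\eps$.
\end{proof}

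\subsection{Proof of Corollary~\ref{cor:upper}}
\begin{proof}
We use dyadic Gauss quadrature, as is standard for exponential sums.
Let $n\ge1$ and $\delta=2^{-n}$.
Split $(\delta,1]$ into $n$ dyadic intervals, and let $f_i$ be the contribution of the $i$th interval to the last integral in \eqref{eq:F}.
On that interval, replace $t\dd\varrho$ by its $n$-point Gauss rule in the variable $v=t^2$, or keep it if it has at most $n$ support points.
Call the resulting function $g_i$.

The variable $v$ ranges over some $[a,4a]$.
Put $\xi=(5a/2-v)/(5a/2+\eta^2)$, so that $|\xi|\le3/5$.
The function $(1-\xi^{2n})/(v+\eta^2)$ is a polynomial in $v$ of degree $2n-1$, so the rule integrates it exactly.
As $0\le\xi^{2n}\le\delta$, it follows that $e^{-2\delta}f_i\le g_i\le e^{2\delta}f_i$.

Now set
\[
 g=c_0+\sum_ig_i+\frac{\gamma(0)\,\delta}{\delta^2+\eta^2},
\]
which is a model spectrum with at most $n^2+1$ states.
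For $\eta\ge\delta$, the last term dominates the contribution of $(0,\delta]$ to $f$, so $f\le e^{2\delta}g$.
For $\eta<\delta$ we have $g\ge\gamma(0)/(2\delta)$.
Hence $\int f/g\dd m\le e^{2\delta}+2\delta$.
Also
\[
 \int\log\frac gf\dd m\le2\delta+\int\log\Bigl(1+\frac{\kappa\delta}{\eta^2}\Bigr)\dd m=2\delta+2\log(1+\sqrt{\kappa\delta}).
\]
Taking $n=\lfloor\sqrt{r-1}\rfloor$ in \eqref{eq:L} proves the first claim for $r\ge2$.
For $r=1$ use $\cL_1^\star\le\log\kappa$.
The second claim follows from \eqref{eq:upper} with $k=r$, after enlarging $C$.
\end{proof}

\section{The Diffusion Barrier}
\label{app:lower}

From here on $X$ is fractional noise with $\sigma^2=1$.
By App.~\ref{app:class}, its measure in the rate variable is
\begin{equation}
 \dd\mu=c_d\,t^{-2d}(1-t^2)^{d-1}\dd t .
 \label{eq:fracmu}
\end{equation}

\subsection{One step is dominated by a Markov kernel}
\begin{fact}[Zeros of orthogonal polynomials]
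\label{fact:zeros}
Let $p_1(w)<\dots<p_r(w)$ be the zeros of the $r$th orthogonal polynomial of a positive, continuous, integrable weight $w$ on $(0,1)$.
If $w_1/w_0$ is increasing, then $p_i(w_0)\le p_i(w_1)$~\cite[Thm.~6.12.2]{szego}.
Also $p_i(tw)<p_{i+1}(w)$ for $i<r$~\cite[Ch.~I, \S7]{chihara}.
\end{fact}

Let $Z$ be standard Cauchy.
For $a>0$, define a random rate $T(a)\in(0,1)$ by
\[
 1/T(a)=1+(1+1/a)Z^{-2}.
\]

\begin{lemma}
\label{lem:count}
For $x\in(0,\infty)^r$ and $0<t\le1$,
\[
 \#\{i:p_i\le t\}\le2+\sum_j\Pr\{T(x_j)\le t\}.
\]
\end{lemma}

\begin{proof}
The case $t=1$ is trivial.
The nodes are $p_i=p_i(w)$ for $w=t^{-2d}(1-t)^d(1+t)^{d-1}D_x^{-2}$.
Put $w_0=t^{-1/2}(1-t)^{1/2}D_x^{-2}$.
The ratio $tw/w_0=t^{3/2-2d}(1-t)^{d-1/2}(1+t)^{d-1}$ is increasing, so Fact~\ref{fact:zeros} gives $p_{i+1}>p_i(w_0)$.

The weight $w_0$ is of Bernstein--Szeg\H o type, and its zeros are explicit.
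Substitute $t=v^2/(1+v^2)$, and put $\xi_j^2=x_j/(1+x_j)$.
The even rational function
\[
 \Re\Bigl\{(1+iv)\prod_j\frac{\xi_j+iv}{\xi_j-iv}\Bigr\}
\]
has the form $n_0(t)/D_x(t)$ with $\deg n_0\le r$.
The $w_0$-inner product of $n_0$ with a polynomial of degree below $r$ has the form
\[
 \Re\int_{\R}\frac{n(v^2)\dd v}{(1-iv)\prod_j(\xi_j-iv)^2},\qquad\deg n<r .
\]
This vanishes on closing the contour in the upper half-plane.
Hence $p_l(w_0)$ is the point at which
\[
 \arctan v+2\sum_j\arctan(v/\xi_j)=(l-\tfrac12)\pi .
\]
At most $1+\sum_j\frac2\pi\arctan(v/\xi_j)$ of these points lie in $(0,t]$.
Finally, $\frac2\pi\arctan(v/\xi_j)=\Pr\{\xi_j|Z|\le v\}=\Pr\{T(x_j)\le t\}$.
\end{proof}

\subsection{Proofs of Thm.~\ref{thm:lower} and Corollary~\ref{cor:sharp}}
\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $p$ and $y$ be the rates produced by step $k$.
Let $(T_l)$ be the Markov chain with $T_0=1$ and transition $a\mapsto T(a)$.
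This transition preserves the class of continuous nonincreasing functions $\psi$ with values in $[0,1]$.
Integrate Lem.~\ref{lem:count} over the level sets of such a $\psi$, use $y_i>p_i$ at each step, and iterate.
The result is
\[
 \sum_i\psi(p_i)\le2k+r\,\E\psi(T_k).
\]

Solving the recursion gives $1+1/T_k=2\sum_{l=0}^ke^{S_l}$, where $S$ is a random walk from zero with increments distributed as $-2\log|Z|$.
For $\theta=1/(4\sqrt k)$ we have $\E e^{\theta S_k}=(\cos\pi\theta)^{-k}\le2$.
Put
\[
 U=8\sqrt k\log(2+r/k),\qquad\psi(t)=\min\{1,e^{-U}/t\}.
\]
Doob's inequality gives $\Pr\{\max_{l\le k}S_l>U/2\}\le2e^{-\theta U/2}\le2k/r$.
Off this event, $\psi(T_k)\le2(k+1)e^{-U/2}\le k/r$.
Therefore
\begin{equation}
 \sum_i\psi(p_i)\le5k .
 \label{eq:few}
\end{equation}

It remains to show that so few slow modes force a large risk.
By interlacing, $D_p(t)/D_y(t)\ge t/2$ on $(0,1)$.
Restrict the integral in Lem.~\ref{lem:test} to $[e^{-2U},e^{-U}]$, and apply Jensen's inequality for the probability measure $\dd t/(Ut)$.
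With \eqref{eq:fracmu}, this gives
\[
 \sqrt{\cL_{r,k}}\ge c_d\,e^{-6U}\exp\Bigl\{-\frac2U\sum_i\int_0^{e^{-U}}\log\Bigl|\frac{t+p_i}{t-p_i}\Bigr|\frac{\dd t}t\Bigr\}.
\]
The function $v^{-1}\log|(1+v)/(1-v)|$ is integrable on $(0,\infty)$ and bounded near zero, so the $i$th integral is at most $C\psi(p_i)$.
Now \eqref{eq:few} and $k\le U^2$ give $\cL_{r,k}\ge c_de^{-CU}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound is Corollary~\ref{cor:upper}.
Put $\ell=\log(1/\tau)$ and $k^\star=a\ell^2$.
Thm.~\ref{thm:lower} gives $\ell\le C\ell\sqrt a\log(2+A_1/a)+O_d(1)$, so $a$ stays bounded away from zero.
\end{proof}

\section{Convergence to the Exact Fractional Optimum}
\label{app:exact}

Constants in this appendix depend only on $d$.

\subsection{Scale invariance and contraction}
The recursion $(h+1-d)\gamma(h+1)=(h+d)\gamma(h)$ is equivalent to
\begin{equation}
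 sF'(s)+\frac{2d\{F(s)-sF(1)\}}{1-s^2}=0 .
 \label{eq:ode}
\end{equation}
Let $R(s)$ be the left side of \eqref{eq:ode} with $G$ in place of $F$.

\begin{lemma}
\label{lem:sigma}
For $x\in(0,\infty)^r$, put $\beta_+=(1-d)M(1)$ and $\beta_-=\beta_++2\sum_j\beta_j$.
Then $\Sigma=R/K$ satisfies
\begin{equation}
 \Sigma(s)=-sM'-M\Bigl(\frac{sK'}K+\frac{2d}{1-s^2}\Bigr)
 =\sum_j\frac{2\beta_j}{x_j-s}+\frac{\beta_+}{1-s}+\frac{\beta_-}{1+s}.
 \label{eq:sigma}
\end{equation}
Moreover, $\sum_jH_{ij}(x)<1$ for every $i$, and $\sum_j|x_j\partial_j\log M(s)|\le4r$ for $s>0$.
\end{lemma}

\begin{proof}
The first equality follows from \eqref{eq:ode}, $G=F-KM$, and $G(1)=F(1)$.
The rational function $R$ has denominator $(1+s)D_p^2$.
Hence the only possible pole of $\Sigma$ in $\Re s\le0$ is a simple one at $-1$.
The first expression in \eqref{eq:sigma} gives the poles and residues in $\Re s>0$.
It also gives $\Sigma=O(s^{-2})$ at infinity, which determines the residue at $-1$.

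The even part of $R$ is $s\hat g'+2d\hat g/(1-s^2)$, so $\Lambda_i[\Sigma]=1$.
By \eqref{eq:sign}, each partial fraction in \eqref{eq:sigma} makes a positive contribution to $\Lambda_i[\Sigma]$.
The first $r$ contributions are the $H_{ij}$, so their sum is below one.

Comparing the double poles at $-p_i$ in $R=K\Sigma$ and in the formula \eqref{eq:jac} for $\partial_jG$ gives
\[
 \frac{\partial\log p_i}{\partial\log x_j}=\frac{2\beta_j}{(x_j+p_i)\Sigma(-p_i)} .
\]
These numbers are positive, and their sum over $j$ is below one.
Hence $\sum_j|x_j\partial_j\log D_p(s)|\le r$ for $s>0$.
By \eqref{eq:jac} and \eqref{eq:dM},
\[
 \partial_jM(s)=2M(s)\,\partial_j\log D_p(s)-2\int\frac{\dd\nu}{(s+t)(x_j+t)} .
\]
The last integral is at most $M(s)/x_j$, which proves the final claim.
\end{proof}

Use the metric $\|\log x-\log x'\|_\infty$.
By Lem.~\ref{lem:sigma}, $\cT$ is nonexpansive, and by compactness it is a strict contraction on every closed ball about $x^\star$.
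Hence $x^\star$ is the only fixed point and attracts every orbit.
With Prop.~\ref{prop:step}, this proves the first assertion of Thm.~\ref{thm:exact}.
In the next two subsections, all quantities are evaluated at $x=y=x^\star$.

\subsection{Spacing of the optimal rates}
\begin{lemma}
\label{lem:spacing}
Consecutive terms of $p_1<x_1<\dots<p_r<x_r<1$ have ratio at most $C$, and $M(x_1)\le C$.
\end{lemma}

\begin{proof}
Put $h=f/g$, and call these $2r+1$ numbers nodes.
For a node $a$, the function $(1+\eta^2)/\{(a^2+\eta^2)g\}$ lies in $\cM_Q$.
Therefore
\begin{equation}
 \frac2\pi\int_0^\infty\frac{h(av)}{1+v^2}\dd v=1 .
 \label{eq:avg}
\end{equation}
By the slope of a function we mean the derivative of its logarithm with respect to $\log\eta$.
The slope of $f$ is $-2d/(1+\eta^2)$.
The slope of $g$ is
\begin{equation}
 -2\sum_j\Bigl(\frac{\eta^2}{\eta^2+p_j^2}-\frac{\eta^2}{\eta^2+x_j^2}\Bigr),
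 \label{eq:slope}
\end{equation}
which lies in $[-2,0]$ by interlacing.
So $h$ has slope in $[-2d,2]$.
In particular $h(av)\ge h(a)/v$ for $v\ge1$, and \eqref{eq:avg} gives $h(a)\le\pi/\log2<5$ at every node.

By interlacing, \eqref{eq:slope} is at least $-2x_i^2/(\eta^2+x_i^2)-2\eta^2/(\eta^2+p_{i+1}^2)$, where the second term is absent if $i=r$.
Thus $g$ drops by a factor of at most $4$ on $[x_i,p_{i+1}]$, and likewise on $[x_r,\infty)$.
On $[p_i,x_i]$, keeping only the $i$th term of \eqref{eq:slope} gives $g(\eta)\ge\frac14(x_i/\eta)^2g(x_i)$.
Hence
\begin{equation}
 h(\eta)\le20\frac{f(\eta)}{f(x_i)}\ \text{ on }[x_i,p_{i+1}]\text{ or }[x_r,\infty),
 \qquad
 h(\eta)\le20\frac\eta{x_i}\ \text{ on }[p_i,x_i].
 \label{eq:between}
\end{equation}
In particular $h\le20$ on $[p_1,\infty)$.

At a node $a$, we now have $h(av)\le h(a)v^{-2d}$ for $v\le1$, and $h(av)\le\min\{20,h(a)v^2\}$ for $v\ge1$.
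Then \eqref{eq:avg} gives $1\le h(a)/(1-2d)+2\sqrt{20h(a)}$, so $h(a)\ge c$.
The slope of $f$ is at most $-d$ on $(0,1]$, so \eqref{eq:between} bounds the ratios of consecutive nodes.

For the last claim, the orthogonality relation of Lem.~\ref{lem:error} gives
\[
 M(x_1)\le\int\frac{\dd\nu}{|t-p_1|}=2\int_0^{p_1}\frac{\dd\nu}{p_1-t}
 \le\frac{2G_\infty}{p_1g(0)}\int_0^{p_1}(1-t)\dd\mu\le\frac{Cp_1^{-2d}}{g(0)} .
\]
Finally, $g(0)\ge g(p_1)\ge f(p_1)/5\ge cp_1^{-2d}$.
\end{proof}

\subsection{A conservation law across timescales}
Put
\[
 \Psi(s)=sM(s)^2,\qquad S(s)=\sum_j\frac{2\beta_j}{x_j+s}+\frac{\beta_+}{1+s}.
\]
Monotonicity of $M$ and of $sM(s)$ gives $\beta_j/(x_j+s)\le M(s)$.
By Lem.~\ref{lem:spacing}, every $s\in[x_1,1]$ has some $x_j$ in $[cs,s]$.
Therefore
\begin{equation}
 cM(s)\le S(s)\le3rM(s)\qquad(x_1\le s\le1).
 \label{eq:S}
\end{equation}

\begin{lemma}
\label{lem:conservation}
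If $x_1\le a\le a'\le1$, then $\Psi(a)\le Cr^5\Psi(a')$.
\end{lemma}

\begin{proof}
Define
\[
 \Phi(s)=M(s)\Sigma(-s)-\frac{2\beta_-M(1)s}{1-s^2}
 =M(s)S(s)+\beta_-\Bigl\{\int\frac{\dd\nu}{(s+t)(1+t)}+\frac{M(1)}{1+s}\Bigr\},
\]
and put $\Pi(a)=a\Phi(a)$.
Since $\beta_-\le3rM(1)$, \eqref{eq:S} gives
\begin{equation}
 c\Psi\le\Pi\le9r\Psi\qquad\text{on }[x_1,1].
 \label{eq:Pi}
\end{equation}
The function $\Phi$ is analytic in $\Re s>0$ and continuous up to the axis away from the origin.
For fixed $r$, it is $O(|s|^{-2d})$ at the origin and $O(|s|^{-1})$ at infinity.
It is therefore the Poisson integral of its boundary values.
Differentiating that representation gives
\begin{equation}
 a\Pi'(a)=\frac4\pi\int_0^\infty\frac{a^2\eta^2}{(a^2+\eta^2)^2}\Re\Phi(i\eta)\dd\eta .
 \label{eq:dPi}
\end{equation}

We next bound $\Re\Phi$ from below.
On the axis, $\Re\Phi=\Re(\overline M\Sigma)$ and $|K|=\sqrt{1+\eta^2}\,g/G_\infty$.
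The first expression in \eqref{eq:sigma} therefore gives, with $h=f/g$,
\[
 \Re\Phi(i\eta)=|M|^2\Bigl\{-\frac{\dd\log|M|}{\dd\log\eta}-\frac{\eta^2}{1+\eta^2}+\frac{\dd\log h}{\dd\log\eta}\Bigr\}.
\]
The first term in braces is nonnegative, because
\[
 |M(i\eta)|^2=\iint\frac{2t}{(t+t')(t^2+\eta^2)}\dd\nu(t)\dd\nu(t')
\]
decreases in $\eta$.
For the third term, Lem.~\ref{lem:error} gives
\[
 h-1=\Re\frac{(1-s)MB}{G_\infty},\qquad B(s)=\frac{D_x(-s)D_p(-s)}{D_x(s)D_p(s)} .
\]
On the axis we have $|B|=1$, $|sB'|\le2r$, and $|sM'|\le|\operatorname{Im}M|\le|M|$.
Thus $|h-1|\le C|M|$ and $|\eta h'|\le Cr|M|$ for $\eta\le1$.
The slope of $h$ is always at least $-1$.
Treating small and large $|M|$ separately, we see that it is at least $-C\min\{1,r|M|\}$ for $\eta\le1$.
Consequently, for all $\eta>0$,
\[
 \Re\Phi(i\eta)\ge-C|M|^2\bigl(\sqrt\eta+\sqrt{r|M|}\bigr).
\]
Insert this and $|M(i\eta)|\le\sqrt2M(a)\max\{1,a/\eta\}$ into \eqref{eq:dPi}.
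After the substitution $\eta=av$, the remaining integrals are bounded by $\int_0^\infty(v^{1/2}+v^{-1/2})(1+v^2)^{-1}\dd v$.
With \eqref{eq:Pi}, we obtain
\begin{equation}
 \frac{\dd\log\Pi}{\dd\log a}\ge-C\bigl(\sqrt a+\sqrt{rM(a)}\bigr)\qquad(x_1\le a\le1).
 \label{eq:gronwall}
\end{equation}

Let $a_0$ maximize $\Pi$ on $[x_1,a']$.
For $a\in[a_0,a']$, \eqref{eq:Pi} and Lem.~\ref{lem:spacing} give $c\,aM(a)^2\le\Pi(a_0)\le Cra_0$.
Hence $\sqrt{rM(a)}\le C(r^3a_0/a)^{1/4}$.
Put $a_1=\min\{a',r^3a_0\}$.
Integrating \eqref{eq:gronwall} over $[a_1,a']$ gives $\Pi(a')\ge c\Pi(a_1)$.
Since $sM(s)$ increases, $\Psi(a_1)\ge r^{-3}\Psi(a_0)$.
By \eqref{eq:Pi} we conclude that $\Pi(a_0)\le Cr^4\Pi(a')$, and a further use of \eqref{eq:Pi} proves the lemma.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:exact}}
\begin{proof}
Only the rate remains to be proved.

\emph{The killed chain.}
At $x^\star$ define
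\[
 \bar H_{ij}=\frac{2\beta_j}{(x_i+x_j)S(x_i)},\qquad\pi_i=\beta_iS(x_i)\le3r\Psi(x_i).
\]
The matrix $\bar H$ is substochastic and self-adjoint on $\ell^2(\pi)$.
With $u_{r+1}=0$,
\[
 \langle u,(I-\bar H)u\rangle_\pi
 =\sum_{i<j}\frac{2\beta_i\beta_j}{x_i+x_j}(u_i-u_j)^2+\sum_i\frac{\beta_i\beta_+}{1+x_i}u_i^2
 \ge c\sum_{l=1}^r\Psi(x_l)(u_l-u_{l+1})^2 .
\]
Here we used Lem.~\ref{lem:spacing}, $\beta_{l+1}\ge\beta_l$, and $\beta_+\ge\beta_r/2$.
Since $u_i^2\le r\sum_{l\ge i}(u_l-u_{l+1})^2$, Lem.~\ref{lem:conservation} gives
\[
 \|u\|_\pi^2\le Cr^8\langle u,(I-\bar H)u\rangle_\pi .
\]
The diagonal entries of $(I-\bar H)^{-1}$ are therefore at most $Cr^8$.
Entry $(i,j)$ is the expected number of visits to $j$ by the killed chain started at $i$, so it is at most entry $(j,j)$.
Hence $v=(I-\bar H)^{-1}\mathbf1$ satisfies
\begin{equation}
 1\le v_i\le N:=Cr^9,\qquad\bar Hv=v-\mathbf1\le(1-1/N)v .
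 \label{eq:lyap}
\end{equation}

\emph{Local contraction.}
Let $x$ be within distance $\rho\le1/2$ of $x^\star$.
Then so is $y=\cT(x)$, and \eqref{eq:sign} gives $|\vartheta_{ia}|\le\rho$.
By Lem.~\ref{lem:sigma}, each $\beta_j$ and $\beta_+$ is within a factor $e^{(4r+1)\rho}$ of its value at $x^\star$.
Write $H_{ij}=\Lambda_i[2\beta_j/(x_j-s)]/\Lambda_i[\Sigma]$, and drop the positive term containing $\beta_-$ from the denominator.
This gives $H_{ij}(x)\le e^{Cr\rho}\bar H_{ij}$.

Take $\rho_0=c/(rN)$ with $c$ small.
By \eqref{eq:lyap}, $H(x)v\le(1-\frac1{2N})v$ on the ball of radius $\rho_0$ about $x^\star$.
This ball is invariant, and it is convex in logarithmic coordinates.
On it, $\cT$ therefore contracts the norm $\max_i|u_i|/v_i$ by the factor $1-\frac1{2N}$.
So $n_0=\lceil2N\log(2N)\rceil$ steps halve the distance to $x^\star$.

\emph{Global rate.}
If $x$ lies outside the ball, compare it with the point where the segment from $\log x^\star$ to $\log x$ leaves the ball.
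Nonexpansiveness shows that $n_0$ steps reduce the distance by at least $\rho_0/2$.
By Lem.~\ref{lem:spacing}, the initial distance is at most $\log(2/\delta)+Cr$.
The distance thus falls below $\eps/(2r)$ within $Cr^{21}\log(2/(\delta\eps))$ steps.

Finally,
\[
 |Q|^2=\prod_j\frac{4(\eta^2+x_j^2)}{(1+\eta^2)(1+x_j)^2},
\]
so moving the rates a distance $\rho$ changes $|Q|^2$ by a factor of at most $e^{2r\rho}$.
Let $(P^\star,Q^\star)$ be the minimizer.
The step does not depend on $P$, so Prop.~\ref{prop:step}(ii) gives
\[
 J(P^+,Q^+)\le J(P^\star,Q)\le e^{\eps}J(P^\star,Q^\star).
\]
One more step therefore gives $\cL\le\cL_r^\star+\eps$.
\end{proof}

\end{document}
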